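\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\per}{per}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Mallows Model with Arbitrary $L_\alpha$ Distances:\\ Sampling and Partition Function Estimation in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{$L_\alpha$ Mallows model} gives a ranking $\pi$ of $n$ items a probability proportional to $\exp(-\beta\sum_i|\pi(i)-\sigma(i)|^\alpha)$, where $\sigma$ is a central ranking. For $\alpha\ge1$ and fixed $\beta>0$, Alimohammadi and Asgari gave a sampler and a deterministic approximation scheme for the partition function. The degree of their polynomial time bound diverges as $\beta\to0$, and they left the case $\alpha<1$ open.

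For every $\alpha>0$, we approximate the partition function within a factor $1\pm\epsilon$ deterministically in time $n\,(n/\epsilon)^{o(1)}$. The bound is uniform in $\beta$, which is part of the input and may depend on $n$. Previously, no deterministic polynomial bound was known in this generality, and the best randomized bound was $\widetilde O(n^3\epsilon^{-2})$. For all fixed $\alpha,\beta>0$, and also for slowly vanishing $\beta$, we generate samples within total variation distance $\epsilon$ in time $n\operatorname{polylog}(n/\epsilon)$ each, after preprocessing in time $n\,(n/\epsilon)^{o(1)}$.
\end{abstract}

\section{Introduction}

A probabilistic model for votes, preferences or sports rankings is used in two ways. One evaluates its likelihood in order to fit it, and one draws from it in order to predict. For the distance-based models of Mallows~\cite{mallows}, both tasks involve a sum over all $n!$ rankings.

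We study the \emph{$L_\alpha$ Mallows model},
\[
\P(\pi)=\frac{\exp(-\beta\,d_\alpha(\pi,\sigma))}{Z_n(\beta,\alpha)},
\qquad d_\alpha(\pi,\sigma)=\sum_{i=1}^n|\pi(i)-\sigma(i)|^\alpha .
\]
Alimohammadi and Asgari~\cite{AA} proposed learning $\alpha$ from data. Their main algorithmic result \cite[Theorem~3.1]{AA} approximates $Z_n$ and samples from $\P$ when $\alpha\ge1$. It discards large displacements and runs a dynamic program (DP) whose size is exponential in the remaining bandwidth. Up to logarithms, their time bound is $n^{1+C}\epsilon^{-C}$, where $C$ grows like $1/\beta$ as $\beta\to0$. They pose $\alpha<1$ as an open problem, and most of their fitted exponents lie in that range.

We improve this theorem in two respects.

\noindent\textbf{Efficient Sampling.} For all fixed $\alpha,\beta>0$ we give a sampler with preprocessing time $n\,(n/\epsilon)^{o(1)}$ and time $n\operatorname{polylog}(n/\epsilon)$ per sample (Theorem~\ref{thm:sampling}). This settles the open case $\alpha<1$.

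\noindent\textbf{Partition Function Estimation.} Our main result is a deterministic $(1\pm\epsilon)$-approximation of $Z_n(\beta,\alpha)$ in time $n\,(n/\epsilon)^{o(1)}$ for every $\alpha>0$, with no dependence on $\beta$ in the bound (Theorem~\ref{thm:main}). To our knowledge, even a deterministic polynomial bound uniform in $\beta$ is new for Spearman's distance $\alpha=2$.

\medskip
\noindent\textbf{Related Work.}
The partition function is the permanent of a nonnegative matrix, so the algorithm of Jerrum, Sinclair and Vigoda~\cite{JSV} gives randomized polynomial-time counting and sampling for all parameters. The fastest such approximation scheme we know, by Chen, Guo, Vigoda and Yang~\cite{CGVY}, takes $\widetilde O(n^3\epsilon^{-2})$ operations. Deterministic polynomial-time algorithms for general matrices achieve factors $(1+\epsilon)^n$ and $e^{o(n)}$~\cite{DJ,KLM}.

More is known at the two ends of the range of $\beta$. When $\beta=O(n^{-\alpha})$, the matrix entries are bounded below. Then Barvinok's quasi-polynomial algorithm~\cite{barvinok17} and Yi's deterministic FPTAS~\cite{yi} apply, and the asymptotics of $Z_n$ have been studied through matrix scaling~\cite{mukherjee,tripathi,DLP}. When $\beta$ is large, the matrix is diagonally dominant, and Mann~\cite{mann} gives a randomized $O(n^2\epsilon^{-2})$ scheme. Zhong~\cite{zhong} analyzes hit-and-run samplers for $\alpha\in\{1,2\}$. In the intermediate range, the band structure and the cycles of the model are studied in~\cite{FM,DH}.

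Our proofs borrow several ideas. The plan of truncating and then running a DP is from~\cite{AA}. Positive definiteness and uncrossing were used for this model in~\cite{FM} and~\cite{DH}, respectively. We combine the counting of rank-one terms in low-rank permanents~\cite{barvinok96} with hierarchical matrices~\cite{hackbusch} and their recursive inversion~\cite{AD}. For small $\beta$ we expand around a doubly stochastic scaling, as do~\cite{yi,tripathi} in the dense case. Our matrix can be sparse and have a vanishing spectral gap. We therefore use the loop-equation strategy of random matrix theory~\cite{BG}, in which exact identities improve a weak concentration bound to all orders.

\section{Efficient Sampling for Every Exponent}\label{sec:sampling}

Relabeling the items, we take $\sigma$ to be the identity. Put $c(x)=\beta|x|^\alpha$ and $A_{ij}=e^{-c(i-j)}$, so that $Z:=Z_n(\beta,\alpha)=\per A$. We identify $\pi$ with the perfect matching $\{(i,\pi(i))\}$ between $n$ rows and $n$ columns. An edge $(i,j)$ has \emph{length} $|i-j|$. It is \emph{rightward} if $i<j$ and \emph{leftward} if $i>j$.

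Throughout, $\alpha$ lies in an arbitrary fixed compact subset of $(0,\infty)$, and all implicit constants depend only on this set. For $\epsilon\in(0,1)$, let
\[
L=\log(n/\epsilon),\qquad W(\beta)=\big\lceil\min\{n,\beta^{-1/\alpha}\}\big\rceil .
\]
The number $W(\beta)$ is the natural scale of a displacement. By decreasing $\epsilon$, we may assume that $L$ exceeds a large constant. \emph{The letter $R$ denotes a quantity $L^{O(1)}$, whose exponent may change between occurrences.} We count bit operations on a random-access machine, reading $\alpha$ and $\beta$ to $R$ bits.

\begin{theorem}[Sampling]\label{thm:sampling}
Suppose $W(\beta)\le\exp(L^{1/9})$. After deterministic preprocessing in time $n\exp(O(L^{8/9}))$, one can (i) output $\widehat Z$ with $|\widehat Z/Z-1|\le\epsilon$, and (ii) generate samples within total variation distance $\epsilon$ of $\P$, in time $nL^{O(1)}$ each.
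\end{theorem}

For fixed $\alpha,\beta>0$, the hypothesis holds after decreasing $\epsilon$ by a constant factor.

\medskip
\noindent\textbf{Proof Outline:}
We write $A$ as a sum of nonnegative rank-one terms and a small remainder, and let each edge of $\pi$ choose one summand as its label. Edges with the same rank-one label are interchangeable, so a DP only has to remember how many of them cross the current position. Edges that choose the remainder are rare enough to be stored individually. In this section $W=W(\beta)$.

\subsection{Joint Decay}

The first step is a tail bound that holds for several edges at once and for every $\alpha>0$.

\begin{lemma}\label{lm:decay}
If the edges of $F$ are all rightward or all leftward, then $\P(F\subseteq\pi)\le\prod_{e\in F}A_e^{1/2}$.
\end{lemma}

The proof, in Appendix~\ref{app:decay}, uses positive definiteness when $\alpha\le2$ and convexity when $\alpha>2$. If $\beta>10L$, the lemma gives $\P(\pi\ne\mathrm{id})\le e^{-3L}$, and we can return the identity and $\widehat Z=1$. So assume $\beta\le10L$.

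\subsection{Truncated Labeled Distribution}

A sum $\sum_\lambda u_\lambda v_\lambda^\top$ has \emph{width} at most $r$ if each term comes with an interval $I_\lambda$ containing the supports of $u_\lambda$ and $v_\lambda$, and no point lies in more than $r$ of these intervals.

\begin{lemma}\label{lm:factor}
For every integer $K\ge1$ there is an explicit decomposition
\[
A=I+\sum_\lambda u_\lambda v_\lambda^\top+A',\qquad 0\le A'_e\le e^{-K},
\]
in which the sum has width $O(K^3\log(2KW))$. The vectors $u_\lambda,v_\lambda$ are nonnegative and are supported on two disjoint intervals of at most $K^{1/\alpha}W$ points each.
\end{lemma}

Under the hypothesis of Theorem~\ref{thm:sampling}, take
\[
K=\lceil L^{2/9}\rceil,\qquad D=\lceil(10L)^{1/\alpha}W\rceil,\qquad k_0=\lceil16L/K\rceil .
\]
Given $\pi$, label each off-diagonal edge $e$ independently by a summand, with probability proportional to that summand's entry at $e$. Call $e$ \emph{exceptional} if its label is $A'$. An edge \emph{crosses} $t$ if exactly one of its endpoints is at most $t$. A labeled permutation is \emph{regular} if all its edges have length at most $D$, and each $t$ is crossed by at most $k_0$ exceptional edges in each direction.

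\begin{lemma}\label{lm:regular}
The labeled permutation is regular with probability at least $1-3e^{-3L}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:factor}.

\subsection{Sampling Regular Permutations}

The weight of a labeled permutation is the product of its chosen entries. These weights sum to $Z$.

\begin{lemma}\label{lm:dp}
A DP computes the total weight of the regular labeled permutations, to relative error $e^{-3L}$, in time $n\exp(O(L^{8/9}))$. Its table allows one to sample them in proportion to their weights, to total variation error $e^{-3L}$, in time $nR$.
\end{lemma}

The DP is described in Appendix~\ref{app:dp}. By Lemma~\ref{lm:regular}, restricting to regular permutations loses at most a fraction $3e^{-3L}$ of the weight. Forgetting the labels therefore proves Theorem~\ref{thm:sampling}.

\section{Partition Function Estimation at Every Dispersion}\label{sec:main}

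For the partition function, we now remove the restriction on $\beta$.

\begin{theorem}[Uniform Almost-Linear FPTAS]\label{thm:main}
Let $\alpha$ range over a fixed compact subset of $(0,\infty)$. There is a deterministic algorithm that, given $n$, $\alpha$, any $\beta>0$ and any $\epsilon\in(0,1)$, outputs $\widehat Z$ with $|\widehat Z/Z_n(\beta,\alpha)-1|\le\epsilon$ in time
\[
n\exp\big(O(L^{8/9}\log L)\big)=n\,(n/\epsilon)^{o(1)}.
\]
The implicit constants do not depend on $\beta$.
\end{theorem}

\noindent\textbf{Proof Outline:}
By Theorem~\ref{thm:sampling}, we may assume $W(\beta)>\exp(L^{1/9})$. Since $\partial_\beta\log Z=-\E\,d_\alpha(\pi,\mathrm{id})$, it suffices to compute the mean distance and integrate. We center the edge indicators at a doubly stochastic scaling of $A$ and show that their joint moments are small. Switching two edges gives exact identities between these moments, and each use of the identities gains a power of $W$. After $O(L/\log W)$ rounds, only an explicit constant matters. We evaluate it in one pass along the ranking.

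\subsection{Step 1: Scaling the matrix}

Fix a base point $\beta_0$ with $W:=W(\beta_0)>\exp(L^{1/9})$, and consider any $\beta\in[\beta_0/2,2\beta_0]$. \emph{Every factor $R$ is now $W^{o(1)}$.} Put $\kappa=\min\{\alpha,1\}$.

Split $[n]$ into consecutive \emph{cells} $Q_1,Q_2,\dots$ with sizes in $[W,2W)$, and let $a(i)$ be the index of the cell containing $i$. An edge $(i,j)$ is \emph{short} if $|a(i)-a(j)|\le1$. Define the band
\[
\cE=\{(i,j):|a(i)-a(j)|\le H\},\qquad H=\lceil2(2L^4)^{1/\alpha}\rceil .
\]
Since $\beta W^\alpha=O(1)$, the cost $c$ is $O(1)$ on short edges and at most $R$ on $\cE$. Moreover,
\begin{equation}\label{eq:holder}
|c(x)-c(x')|\le R\,(|x-x'|/W)^\kappa\qquad\text{for }|x|,|x'|\le RW .
\end{equation}
Either $W=n$ or $\beta W^\alpha\ge1/2$. In both cases, every edge of length at least $HW/2$ has $A_e\le e^{-L^4}$. Lemma~\ref{lm:decay} gives
\begin{equation}\label{eq:band}
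\P(\pi\text{ has an edge of length at least }HW/2)\le e^{-2L^3}.
\end{equation}
Edges outside $\cE$ have length greater than $HW$. We write $\bar\P$ and $\bar\E$ for probability and expectation conditioned on $\pi\subseteq\cE$.

\begin{lemma}\label{lm:scaling}
There is a unique positive vector $s$ such that $B_{ij}=s_iA_{ij}s_j\one\{(i,j)\in\cE\}$ is doubly stochastic. For $e\in\cE$,
\[
A_e/(RW)\le B_e\le RA_e/W .
\]
If $|i-i'|,|j-j'|\le t$ with $1\le t\le W$, then $|B_{ij}-B_{i'j'}|\le(R/W)(t/W)^\kappa$. If both pairs also lie in $\cE$, then $|\log(B_{ij}/B_{i'j'})|\le R(t/W)^\kappa$.
\end{lemma}

See Appendix~\ref{app:scaling} for the proof. Note that $\bar\P(\pi)\propto\prod_{e\in\pi}B_e$.

\subsection{Step 2: Bounding centered moments}

Let $X$ be the permutation matrix of $\pi$. For $e\in\cE$ and a matching $E\subseteq\cE$, set
\[
y_e=W(X_e-B_e),\qquad y^E=\prod_{e\in E}y_e,\qquad \eta=W^{-\kappa^2/100}.
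\]

\begin{lemma}\label{lm:moments}
Every matching $E\subseteq\cE$ with $|E|\le L$ satisfies $|\bar\E\,y^E|\le\eta^{|E|}$.
\end{lemma}

An entropy comparison first shows that $X$ and $B$ have nearly the same sum on every rectangle of side at most $W$ (Appendix~\ref{app:local}). We then compare each edge of $E$ with a nearby rectangle (Appendix~\ref{app:moments}).

\subsection{Step 3: Expanding the marginals}

Regard matchings as ordered lists of edges. Give formal linear combinations of their monomials the norm $\|\sum_Ez_Ey^E\|_\eta=\sum_E|z_E|\eta^{|E|}$.

\begin{lemma}\label{lm:expand}
For every matching $E\subseteq\cE$ with $1\le|E|\le L$, there is an explicit combination $\cT y^E$ of monomials of matchings with at most $|E|+1$ edges such that
\[
\bar\E\,\cT y^E=\bar\E\,y^E,\qquad \|\cT y^E\|_\eta\le\eta^{1/2}\|y^E\|_\eta .
\]
\end{lemma}

The construction, in Appendices~\ref{app:green} and~\ref{app:expand}, writes $y_e$ as a combination of alternating sums around four-cycles. A four-cycle that avoids the other edges of $E$ can be switched, which raises the degree. Those that meet another edge have total weight only $R/W$.

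Extend $\cT$ linearly with $\cT1=1$. For $d<L$, let $p_e$ be the constant term of $\cT^dy_e$. The nonconstant part has norm at most $\eta^{d/2}$, so Lemma~\ref{lm:moments} gives $|\bar\E\,y_e-p_e|\le\eta^{d/2}$. Define
\[
\cD(\beta)=\sum_{e=(i,j)\in\cE}|i-j|^\alpha\,(B_e+p_e/W).
\]
Take $d=\lceil CL/\log W\rceil=O(L^{8/9})$ with a large constant $C$. Then, by \eqref{eq:band},
\begin{equation}\label{eq:mean}
|\cD(\beta)-\E\,d_\alpha(\pi,\mathrm{id})|\le n^{2+\alpha}\big(\eta^{d/2}+e^{-2L^3}\big)\le e^{-2L}.
\end{equation}

\subsection{Computational Guarantees}

It remains to evaluate and integrate $\cD$. The next lemma is proved in Appendix~\ref{app:compute}.

\begin{lemma}\label{lm:compute}
Keep $\beta_0$, the cells, the band and $d$ fixed.
\begin{enumerate}
\item For any constant $C'$, one can compute $\cD(\beta)$ to additive error $\exp(-L^{C'})$ in time $nL^{O(d)}$.
\item The function $\cD$ extends analytically to a disc $|\beta-\beta_0|\le\rho$ with $\rho=\beta_0/R$, and $|\cD|\le e^R$ there.
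\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Partition function when $W(\beta)>\exp(L^{1/9})$}\label{alg:main}
\DontPrintSemicolon
Set $\beta_*=\min\{\beta,e^{-2L}n^{-1-\alpha}\}$.\;
Starting from $\beta_0=\beta$, cover $[\beta_*,\beta]$ by consecutive intervals $[\beta_0-\rho/8,\beta_0]$.\;
On each interval, interpolate its function $\cD$ at $N=L^{O(1)}$ equally spaced points.\;
Let $J$ be the integral of the resulting piecewise polynomial over $[\beta_*,\beta]$.\;
\Return $\widehat Z=n!\,e^{-J}$ in floating-point form.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $W(\beta)\le\exp(L^{1/9})$, use Theorem~\ref{thm:sampling}. Otherwise $\beta<1$, and we run Algorithm~\ref{alg:main}. It uses $R$ intervals, and every base point has $W(\beta_0)\ge W(\beta)$.

By Hermite's interpolation formula and Lemma~\ref{lm:compute}(2), the interpolation error is at most $2\cdot7^{-N}e^R$. We choose $N$ to make this smaller than $e^{-2L}$. Errors in the node values are amplified by at most $N^{N+1}$, which Lemma~\ref{lm:compute}(1) accommodates. Also $|\log Z_n(\beta_*,\alpha)-\log n!|\le e^{-2L}$, because $d_\alpha\le n^{1+\alpha}$. With \eqref{eq:mean}, this gives $|\log\widehat Z-\log Z|=O(e^{-2L})$. The $R$ evaluations of $\cD$ take time $n\exp(O(L^{8/9}\log L))$ in total.
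\end{proof}

\begin{remark}
The estimating equations of~\cite{AA} use $\partial_\alpha\log Z$ and $\partial_\beta\log Z$. For bounded $\beta$, the second derivatives of $\log Z$ are at most $n^{O(1)}$ in absolute value. Difference quotients with step $\epsilon n^{-O(1)}$ therefore give both derivatives to additive error $\epsilon$, deterministically and in time $n\,(n/\epsilon)^{o(1)}$, for every $\alpha>0$.
\end{remark}

\paragraph{Limitations and Future Work.}
Our sampler requires $W(\beta)\le\exp(L^{1/9})$. For smaller $\beta$ we obtain the partition function but not an almost-linear sampler, although~\cite{JSV} still samples in polynomial time. Our constants deteriorate as $\alpha\to0$ or $\alpha\to\infty$. The bounds are asymptotic, and we have not implemented the algorithms.

\appendix

\section{Proofs for Efficient Sampling}

\subsection{Joint Decay (Proof of Lemma~\ref{lm:decay})}\label{app:decay}

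We may assume that $F$ is a matching. Since $\pi$ and $\pi^{-1}$ have the same law, we may also assume that its edges are rightward.

\paragraph{Case $\alpha\le2$.}
The function $e^{-\beta|x|^\alpha}$ is positive definite~\cite{schoenberg}, so $A=GG^\top$ for a real matrix $G$. The Marcus--Newman inequality~\cite{MN} states that $\per(UV^\top)^2\le\per(UU^\top)\per(VV^\top)$ for real matrices $U,V$ of the same shape. Let $I$ and $J$ be the sets of rows and columns not used by $F$. Then
\[
(\per A_{I,J})^2\le\per A_{I,I}\,\per A_{J,J}\le Z^2,
\]
where the last step holds because $A$ is nonnegative with unit diagonal. Hence $\P(F\subseteq\pi)=Z^{-1}\per A_{I,J}\prod_{e\in F}A_e\le\prod_{e\in F}A_e$.

\paragraph{Case $\alpha>2$.}
Pick $(i,j)\in F$, and put $t=(i+j)/2$ and $x=(j-i)/2$. Every $\pi\supseteq F$ has a leftward edge $(k,l)$ with $l\le t<k$. Take the one with the smallest $k$, and replace $(i,j),(k,l)$ by $(i,l),(k,j)$. The image $\pi'$ contains $F\setminus\{(i,j)\}$. The map is injective, since $l=\pi'(i)$ and $k=\pi'^{-1}(j)$.

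By superadditivity of $c$ on $[0,\infty)$, the two new edges cost
\[
c(x-(t-l))+c(x-(k-t))\le2c(x)+c(t-l)+c(k-t)\le\tfrac12c(j-i)+c(k-l).
\]
Thus $\P(F\subseteq\pi)\le A_{ij}^{1/2}\,\P(F\setminus\{(i,j)\}\subseteq\pi)$, and induction finishes the proof.\qed

\subsection{Proofs of Lemmas~\ref{lm:factor} and~\ref{lm:regular}}\label{app:factor}

\begin{proof}[Proof of Lemma~\ref{lm:factor}]
Consider products of two dyadic intervals of the same size $h$, restricted to $[n]^2$ at the end. Let $r$ be the minimum of $|i-j|$ on such a square. Call the square \emph{admissible} if $r\ge C_0Kh$, or if $h=1$ and $r\ge1$. Here $C_0\ge8$ is a large constant.

The maximal admissible squares partition the off-diagonal pairs. Each has $r=O(Kh)$, because its parent is not admissible. Put the squares with $c(r)>K$ entirely into $A'$. The others have $h\le r\le K^{1/\alpha}W$, so they have $O(\log(2KW))$ different sizes. For each size, a given point lies in the interval spanned by the two sides of $O(K^2)$ squares. It therefore suffices to use $K+1$ terms per square. If $h=1$, one term is enough.

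Suppose $h>1$, and write $i=i_0+h\xi$, where $i_0$ is the first row of the square and $0\le\xi<1$. For each column $j$ of the square, $c(j-i_0-h\xi)$ continues analytically to $|\xi|\le4$. Its argument has modulus in $[r/2,2r]$ there, so its derivative in $\xi$ is $O(h\,c(r)/r)=O(1/C_0)$. For large $C_0$, it stays within $1/2$ of its value at $\xi=0$. Cauchy's estimate gives
\[
A_{ij}=A_{i_0j}\Big(1+\sum_{m\ge1}b_m(j)\xi^m\Big),\qquad|b_m(j)|\le\tfrac23\,4^{-m}.
\]
Rearranging,
\[
A_{ij}=\Big(1-\sum_{m\ge1}(\xi/4)^m\Big)A_{i_0j}+\sum_{m\ge1}\xi^m\,A_{i_0j}\big(b_m(j)+4^{-m}\big).
\]
Each term is a nonnegative function of $i$ times a nonnegative function of $j$. The terms with $m>K$ sum to at most $4^{-K}$, and we put them into $A'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:regular}]
An edge longer than $D$ has cost at least $10L$. By Lemma~\ref{lm:decay}, such an edge occurs with probability at most $n^2e^{-5L}\le e^{-3L}$.

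Let $F$ consist of $k_0$ edges in one direction. Since $A'\le A$, they are all present and exceptional with probability at most
\[
\prod_{e\in F}A_e^{1/2}\frac{A'_e}{A_e}\le\prod_{e\in F}(A'_e)^{1/2}\le e^{-Kk_0/2}.
\]
At most $D^2$ edges of length at most $D$ cross a given $t$ in a given direction. Since $\log D=O(L^{1/9})=o(K)$, a union bound gives a total of $2n(D^2e^{-K/2})^{k_0}\le2ne^{-Kk_0/4}\le2e^{-3L}$.
\end{proof}

\subsection{Details of the Sampling Algorithm (Proof of Lemma~\ref{lm:dp})}\label{app:dp}

\paragraph{States.}
Treat each entry of $A'$ of length at most $D$ as a separate rank-one label. The state after position $t$ records how many edges of each label cross $t$. We keep only states with at most $k_0$ exceptional edges in each direction. Among the other labels, only those with $t\in I_\lambda$ may have a nonzero count, and each count is at most $D$. The number of states is therefore at most
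\[
(D+1)^{O(K^3\log(2KW))}(D^2+1)^{2k_0}=\exp(O(L^{8/9})).
\]

\paragraph{Transitions.}
One option at position $t$ is a fixed point, with weight $1$. Otherwise row $t$ chooses a label $\lambda$ with weight $u_\lambda(t)$, and column $t$ chooses a label $\lambda'$ with weight $v_{\lambda'}(t)$. Necessarily $\lambda\ne\lambda'$. A vertex in the earlier of its label's two supporting intervals increases that label's count by one. A vertex in the later interval multiplies the weight by the current count and then decreases the count by one.

The extra factor is the number of possible partners, and all pairings within one label have the same weight. Hence the paths from the zero state at $t=0$ to the zero state at $t=n$ have exactly the required total weight. Each state has at most $O((R+D)^2)$ transitions, which gives the time bound.

\paragraph{Sampling.}
Store the cumulative weights of the transitions into each state. Draw a path backward, by binary search at each position. Then traverse it forward, matching each vertex that decreases a count to a uniformly chosen unmatched earlier vertex with the same label. This takes time $nR$. All weights are nonnegative, and the series above give them to any relative accuracy $e^{-R}$. Floating-point arithmetic with $R$ bits thus achieves the stated errors.\qed

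\section{Proofs for Partition Function Estimation}

\subsection{Proof of Lemma~\ref{lm:scaling}}\label{app:scaling}

Let $\bar A$ be $A$ with its entries outside $\cE$ set to zero. The function
\begin{equation}\label{eq:potential}
\Psi(z)=\tfrac12\sum_{i,j}\bar A_{ij}e^{z_i+z_j}-\sum_iz_i
\end{equation}
is strictly convex and coercive, because $\bar A_{ii}=1$. Its unique critical point gives the unique solution $s_i=e^{z_i}$ of $s_i(\bar As)_i=1$.

Write $s(Q)=\sum_{i\in Q}s_i$ for a cell $Q$. Entries within a cell are bounded below, so $s_is(Q)=O(1)$ for $i\in Q$. Summing over $i\in Q$ gives $s(Q)=O(\sqrt W)$. Hence $1/s_i=(\bar As)_i\le R\sqrt W$. It follows that $s(Q)\ge\sqrt W/R$, and then that $s_i\le R/\sqrt W$. This proves the bounds on $B_e$.

By \eqref{eq:holder}, and since $A_e\le e^{-L^4}$ off $\cE$, we have $|\bar A_{ij}-\bar A_{i'j'}|\le R(t/W)^\kappa$. Therefore $|1/s_i-1/s_{i'}|\le R\sqrt W(t/W)^\kappa$, and so $|\log(s_i/s_{i'})|\le R(t/W)^\kappa$. These estimates and \eqref{eq:holder} give the two remaining claims.\qed

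\subsection{A Local Projection onto Gradients}

Call a function on $\cE$ a \emph{gradient} if it has the form $(i,j)\mapsto u_i+v_j$. For a function $w$ on $\cE$, a cell in place of an argument means an average over that cell, taken independently for each argument. For any pair $(i,j)$, with $a=a(i)$ and $b=a(j)$, define
\[
(Sw)_{ij}=w(i,Q_a)+w(Q_b,j)-w(Q_b,Q_b)+\Gamma_b-\Gamma_a,
\qquad
\Gamma_b=\sum_{r<b}\big[w(Q_r,Q_{r+1})-w(Q_r,Q_r)\big].
\]
Write $(Sw)_e=\sum_fS(e,f)w_f$, and let $|e\cap f|\in\{0,1,2\}$ be the number of common endpoints of $e$ and $f$. The following properties are immediate from the formula, and the third follows from the second.
\begin{itemize}
\item[(S1)] $Sw$ is a gradient. If $w_{ij}=u_i+v_j$ on $\cE$, then $(Sw)_{ij}=u_i+v_j$ for all pairs.
\item[(S2)] Let $e$ have length at most $RW$. Then $S(e,f)=0$ unless $f$ is short and within distance $RW$ of $e$. Also $\sum_f|S(e,f)|\le R$ and $|S(e,f)|\le|e\cap f|/W+2/W^2$.
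\item[(S3)] If $P$ is doubly stochastic and supported on $\cE$, then $\sum_eP_e|S(e,f)|\le R/W$.
\end{itemize}
Unless stated otherwise, we restrict $Sw$ to $\cE$. Put $T=I-S$. By (S1), the kernel of $T$ is exactly the space of gradients.

\subsection{A Local Law of Large Numbers}\label{app:local}

For a matrix $P$ and a set $x$ of pairs, write $P[x]=\sum_{e\in x}P_e$.

\begin{proposition}\label{prop:lln}
With $\bar\P$-probability at least $1-e^{-\sqrt W}$, all intervals $I,J$ with $|I|\le W$ satisfy
\[
|X[I\times J]-B[I\times J]|\le RW^{1-\kappa/16}.
\]
\end{proposition}

\begin{proof}
Split each cell into intervals, called \emph{blocks}, with sizes in $[\ell,2\ell)$, where $\ell=\lceil W^{3/4}\rceil$. A \emph{box} is a product of two blocks that is contained in $\cE$. For a box $x$, put
\[
N_x=X[x],\qquad m_x=B[x],\qquad\varphi_x(t)=t\log(t/m_x)-t+m_x .
\]
We have $|\log m_x|\le R$. The function $\varphi_x$ is nonnegative and convex, and $\varphi_x(m_x(1+\delta))\le m_x\delta^2$.

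Fix a cell $Q_{a_0}$. Put $\Lambda=W^{\kappa/8}$ and $\chi_{ij}=\exp(-|a(i)-a_0|/\Lambda)$, so that $\chi$ is constant on boxes. Let $\cN$ consist of the boxes whose rows satisfy $|a(i)-a_0|\le\Lambda L^2$. These boxes occupy at most $R\Lambda W$ rows, and $|\cN|\le R\Lambda\sqrt W$. Put $\Phi(N)=\sum_{x\in\cN}\varphi_x(N_x)$.

\smallskip\noindent\textbf{Step 1: A competing table.}
The matrix $\Delta=X-B$ has zero row and column sums, so $S^\top\Delta=0$ by (S1). Let $Y=S^\top(\chi\Delta)$, where $\chi\Delta$ is the entrywise product. Then $Y$ is supported on short edges. By (S2), (S3) and Lemma~\ref{lm:scaling},
\[
|Y_f|=\Big|\sum_eS(e,f)(\chi_e-\chi_f)\Delta_e\Big|\le\frac R\Lambda\,\chi_fB_f .
\]
Since $T$ vanishes on gradients, $T^\top(\chi\Delta)$ has zero row and column sums. Thus
\[
X'=X-T^\top(\chi\Delta)=(1-\chi)X+\chi B+Y
\]
is doubly stochastic. Its box sums are $X'[x]=(1-\chi_x)N_x+\chi_xm_x(1+\delta_x)$ with $|\delta_x|\le R/\Lambda$. Convexity and $\sum_x\chi_xm_x=O(\Lambda W)$ give
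\[
\sum_{x\in\cN}\varphi_x(X'[x])\le\Phi(N)-\sum_{x\in\cN}\chi_x\varphi_x(N_x)+RW/\Lambda .
\]

The table $(X'[x])$ has the same integer margins as $N$. By integrality of bipartite flows, it is a convex combination of integer tables with these margins, each obtained by rounding every entry up or down. Moreover $\sum_{x\notin\cN}|X'[x]-N_x|\le3ne^{-L^2}<1$. Hence one of these tables, $N'$, agrees with $N$ outside $\cN$. Rounding changes each $\varphi_x$ by at most $R$, so
\begin{equation}\label{eq:competitor}
\Phi(N')\le\Phi(N)-\sum_{x\in\cN}\chi_x\varphi_x(N_x)+RW^{1-\kappa/8}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Comparing probabilities.}
Condition on the values of $\pi$ at all rows outside $\cN$. This fixes the margins of the table on $\cN$. The number of completions with a given table is the product of the factorials of its margins, divided by $\prod_{x\in\cN}N_x!$.

By Lemma~\ref{lm:scaling}, $\log B_e$ is within $RW^{-\kappa/4}$ of $\log(m_x/|x|)$ for $e\in x$. The product $\prod_{x\in\cN}|x|^{N_x}$ depends only on the margins. By Stirling's formula, every nonnegative integer table with these margins therefore has conditional probability $\mathrm{const}\cdot\exp(-\Phi(N)\pm\Theta)$, where
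\[
\Theta=R\Lambda W^{1-\kappa/4}+R|\cN|\le RW^{1-\kappa/8}.
\]
Comparing with $N'$ by \eqref{eq:competitor}, the probability of $N$ is at most $\exp(-\sum_{\cN}\chi_x\varphi_x(N_x)+RW^{1-\kappa/8})$. There are at most $(n+1)^{|\cN|}\le e^\Theta$ tables. Hence $\sum_{\cN}\chi_x\varphi_x(N_x)\le RW^{1-\kappa/8}$, except with probability $\exp(-W^{1-\kappa/8})$.

Take a union bound over $a_0$. On the boxes with rows in $Q_{a_0}$ we have $\chi=1$, and both $N$ and $m$ have total mass $|Q_{a_0}|$. Pinsker's inequality bounds the sum of $|N_x-m_x|$ over these boxes by $RW^{1-\kappa/16}$. Finally, $I$ meets at most two cells, and the boxes cut by the boundary of $I\times J$ have mass $O(\ell)$ under both $X$ and $B$.
\end{proof}

\subsection{Centered Moments (Proof of Lemma~\ref{lm:moments})}\label{app:moments}

We work under $\P$ and pass to $\bar\P$ at the end. Let $\cG$ be the event that $\pi\subseteq\cE$ and the conclusion of Proposition~\ref{prop:lln} holds. Write $E=\{e_r=(i_r,j_r):r\in[p]\}$ with $1\le p\le L$, and put
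\[
h=\lceil W^{1-\kappa/64}\rceil,\qquad\delta=W^{-\kappa^2/64}.
\]
Choose disjoint intervals $I_r$ of size $h$ that avoid $i_1,\dots,i_p$, with $I_r$ within distance $O(Lh)$ of $i_r$. This can be done greedily, since $Lh=o(n)$. Choose intervals $J_r$ for the columns in the same way.

\paragraph{Moving edges to rectangles.}
For $U\subseteq[p]$, pick independent uniform pairs $(i'_r,j'_r)\in I_r\times J_r$ for $r\in U$. Let $\tau$ be the involution on permutations that exchanges rows $i_r,i'_r$ and columns $j_r,j'_r$ for all $r\in U$. Let $G_U(\pi)$ be the average over these choices of
\[
\one\{(i'_r,j'_r)\in\pi\text{ for all }r\in U\}\cdot\P(\tau\pi)/\P(\pi).
\]
A change of variables gives $\E\,G_U=\P(e_r\in\pi\text{ for all }r\in U)$. Consequently,
\begin{equation}\label{eq:inclusion}
\E\,y^E=\E\Big[W^p\sum_{U\subseteq[p]}G_U\prod_{r\notin U}(-B_{e_r})\Big].
\end{equation}

The map $\tau$ moves $O(L)$ edges, each by $O(Lh)$. If $\pi\subseteq\cE$, then $\P(\tau\pi)/\P(\pi)=e^{\pm R\delta}$ by \eqref{eq:holder}, and in particular $G_U\le2$. If $\pi\not\subseteq\cE$, then $\tau\pi$ has an edge of length at least $HW/2$. So \eqref{eq:band} and Proposition~\ref{prop:lln} give $\E[G_U;\cG^c]\le2e^{-2L^3}$.

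On $\cG$, Lemma~\ref{lm:scaling} shows that $h^{-2}X[I_r\times J_r]$ is within $R\delta/W$ of $B_{e_r}$. Therefore, on $\cG$,
\begin{equation}\label{eq:G}
G_U\le(R/W)^{|U|},\qquad|G_{\{r\}}-B_{e_r}|\le R\delta/W .
\end{equation}
Since $E$ was arbitrary and $W^{-L}\ge e^{-L^2}$, we also obtain
\begin{equation}\label{eq:spread}
\P(E'\subseteq\pi)\le(R/W)^{|E'|}\quad\text{for every }E'\subseteq\cE\text{ with }|E'|\le L .
\end{equation}

\paragraph{Factorization.}
Let $\nu$ be the number of edges of $\pi$ between $\{i_1,\dots,i_p\}$ and $\{j_1,\dots,j_p\}$. Call $r$ \emph{free} if neither $i_r$ nor $j_r$ lies on one of these edges. At least $p-2\nu$ indices are free.

Suppose that $r\in U$ is free and that the indicator in the definition of $G_U$ equals one. Then the three edges of $\pi$ at $i_r,j_r,i'_r,j'_r$ contain no vertex exchanged for another index. The probability ratio thus factors, and $G_U=G_{\{r\}}G_{U\setminus\{r\}}$. So every free index contributes a factor $G_{\{r\}}-B_{e_r}$ to the sum in \eqref{eq:inclusion}. By \eqref{eq:G}, the expression in brackets there has absolute value at most $R^p\delta^{p-2\nu}$ on $\cG$.

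By \eqref{eq:spread}, $\P(\nu\ge k,\cG)\le(p^2R/W)^k$, and hence $\E[\delta^{-2\nu};\cG]\le2$. Adding the contribution of $\cG^c$ and the error from conditioning on $\pi\subseteq\cE$, we get
\[
|\bar\E\,y^E|\le2(R\delta)^p+4(2W)^pe^{-2L^3}\le\eta^p .
\]
This proves the lemma.\qed

\subsection{The Orthogonal Projection onto Gradients}\label{app:green}

Use the inner product $\langle w,w'\rangle=\sum_{e\in\cE}B_ew_ew'_e$ and its norm. Let $\Pi$ be the orthogonal projection onto gradients, and write $(\Pi w)_e=\sum_fg(e,f)B_fw_f$. Then $g_e=g(e,\cdot)$ is the unique gradient satisfying $\langle g_e,h\rangle=h_e$ for every gradient $h$.

\begin{proposition}\label{prop:green}
For $e,f\in\cE$ we have $|g(e,f)|\le|e\cap f|+R/W$. If $e$ and $f$ are at distance greater than a suitable $RW$, then $|g(e,f)|\le n^{-2}$.
\end{proposition}

\begin{proof}
Let $e=(i,j)$. Let $\gamma_e$ be the gradient $f\mapsto|e\cap f|$, and put $\tilde g_e=g_e-\gamma_e$. For a gradient $h_{kl}=u_k+v_l$, double stochasticity and (S1) give
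\begin{equation}\label{eq:functional}
\langle\tilde g_e,h\rangle=-\sum_kB_{kj}u_k-\sum_lB_{il}v_l=-\sum_{k,l}B_{kj}B_{il}(Sh)_{kl}.
\end{equation}
Here we use $S$ on all pairs. By (S2), the coefficient of $h_f$ on the right is at most $R/W^2$ in absolute value. It is nonzero only for $RW^2$ short edges, each with $B_f\ge1/(RW)$. Cauchy--Schwarz yields $\|\tilde g_e\|\le R/\sqrt W$. For $f=(k,l)$, using \eqref{eq:functional} once more,
\[
\tilde g_e(f)=\langle\tilde g_e,\gamma_f\rangle+\langle\tilde g_e,\tilde g_f\rangle=-B_{kj}-B_{il}+\langle\tilde g_e,\tilde g_f\rangle .
\]
This is at most $R/W$ in absolute value, which proves the first claim.

For the second claim we use polynomial approximation, as in~\cite{DMS}. By Cauchy--Schwarz, (S2) and (S3),
\[
\|Sw\|^2\le R\sum_{e,f}B_e|S(e,f)|w_f^2\le R\|w\|^2 .
\]
So $\|T\|^2\le R_0$ for some $R_0=L^{O(1)}$. Since $(I-\Pi)T=I-\Pi$, we have $\|Tw\|\ge\|w\|$ whenever $w$ is orthogonal to the gradients. Thus $T^*T$ vanishes on gradients and has spectrum in $[1,R_0]$ on their orthogonal complement. It follows that
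\[
\|\Pi-(I-T^*T/R_0)^m\|\le e^{-m/R_0}.
\]
By (S2), the $(e,f)$ entry of this power is zero beyond distance $mRW$. For such pairs, $|g(e,f)|\sqrt{B_eB_f}\le e^{-m/R_0}$. As $B\ge e^{-R}$ on $\cE$, a suitable $m=L^{O(1)}$ proves the claim.
\end{proof}

\subsection{The Expansion (Proof of Lemma~\ref{lm:expand})}\label{app:expand}

For a four-cycle $q=(i,j;k,l)$ with rows $i,k$ and columns $j,l$, put
\[
\partial w(q)=w_{ij}+w_{kl}-w_{il}-w_{kj}.
\]
This vanishes if $w$ is a gradient. It also vanishes in the degenerate cases $i=k$ and $j=l$.

\paragraph{Step 1: Writing $T$ in terms of four-cycles.}
Let $f=(i,j)\in\cE$, $a=a(i)$ and $b=a(j)$. If $|a-b|\le1$, the definition of $S$ gives
\[
(Tw)_{ij}=\partial w(i,j;Q_b,Q_b)+(b-a)\,\partial w(i,Q_{r+1};Q_r,Q_r),\qquad r=\min\{a,b\},
\]
where the last term is omitted when $a=b$. If $|a-b|\ge2$, let $Q$ be the neighbor of $Q_b$ in the direction of $Q_a$. Since $\partial Tw=\partial w$,
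\[
(Tw)_{ij}=\partial w(i,j;Q,Q)+(Tw)(i,Q)+(Tw)(Q,j)-(Tw)(Q,Q).
\]
The last two terms involve only short edges, and we recurse on $(Tw)(i,Q)$.

This writes $(Tw)_f$ as a signed sum of $O(H)$ averages of $\partial w(q)$. In each average, every vertex of $q$ is either an endpoint of $f$ or an independent uniform point of a specified cell. Every edge $e'$ of $q$ lies in $\cE$ and is short or no longer than $f$. Both edges $e''$ at the second row of $q$ are short. By Lemma~\ref{lm:scaling},
\begin{equation}\label{eq:ratios}
B_f/B_{e'}\le R,\qquad1/(WB_{e''})\le R .
\end{equation}

\paragraph{Step 2: Writing $y_e$ in terms of four-cycles.}
From now on, $\pi\subseteq\cE$ and $w_e=X_e/B_e-1$, so that $y_e=WB_ew_e$. Since $X-B$ has zero row and column sums, $\Pi w=0$. Therefore $w=(I-\Pi)Tw$, that is,
\[
y_e=\sum_f\theta(e,f)\,WB_f(Tw)_f,\qquad\theta(e,f)=\one\{e=f\}-B_e\,g(e,f).
\]
Let $U$ be a set of at most two vertices, disjoint from $e$. We claim that $\sum_{f\supseteq U}|\theta(e,f)|\le RW^{-|U|}$. This follows from $B_e\le R/W$, Proposition~\ref{prop:green} and the following counts.
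\begin{itemize}
\item If $U=\emptyset$, there are $RW$ edges meeting $e$ and $RW^2$ edges within distance $RW$ of it. All other edges contribute at most $1$ to $\sum_f|g(e,f)|$.
\item If $|U|=1$, there are $RW$ edges containing $U$, and at most one of them meets $e$.
\item If $|U|=2$, at most one edge contains $U$, and it does not meet $e$.
\end{itemize}
Now substitute Step~1. A vertex of $U$ that lies in $q$ either belongs to $f$ or equals one of the uniform points, and each such equality has probability at most $1/W$. Dropping degenerate four-cycles, we obtain coefficients $\omega(f,q)$ with
\begin{equation}\label{eq:cycles}
y_e=\sum_{f,q}\omega(f,q)\,WB_f\,\partial w(q),\qquad\sum_f\sum_{q\supseteq U}|\omega(f,q)|\le RW^{-|U|}.
\end{equation}

\paragraph{Step 3: Defining $\cT$.}
Let $e$ be the first edge of $E$, and let $F=E\setminus\{e\}$. Multiply the identity in \eqref{eq:cycles} by $y^F$. We obtain $\cT y^E$ by rewriting each term as follows.

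\emph{Four-cycles disjoint from $F$.} Exchanging the edges $(i,j),(k,l)$ with $(i,l),(k,j)$ does not change $y^F$. Hence
\[
\bar\E\Big[\frac{X_{ij}X_{kl}}{B_{ij}B_{kl}}\,y^F\Big]=\bar\E\Big[\frac{X_{il}X_{kj}}{B_{il}B_{kj}}\,y^F\Big].
\]
So we may replace $\partial w(q)$ by $w_{il}w_{kj}-w_{ij}w_{kl}$ without changing the expectation. This turns $WB_f\,\partial w(q)\,y^F$ into two monomials of matchings with $|E|+1$ edges. Their coefficients are at most $R$ in absolute value, by \eqref{eq:ratios}. By \eqref{eq:cycles}, these terms have total norm at most $R\eta^{|E|+1}$.

\emph{Four-cycles meeting $F$.} Write $WB_f\,\partial w(q)\,y^F$ as four terms $\pm(B_f/B_{e'})\,y_{e'}y^F$. Reduce each one to monomials of matchings, using the pointwise identities
\begin{align*}
y_{e'}y_{f'}&=-WB_{f'}\,y_{e'}-WB_{e'}\,y_{f'}-W^2B_{e'}B_{f'}\qquad\text{if }|e'\cap f'|=1,\\
y_{e'}^2&=W(1-2B_{e'})\,y_{e'}+W^2B_{e'}(1-B_{e'}).
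\end{align*}
If $e'\notin F$, then $e'$ meets at most two edges of $F$. The first identity then produces $O(1)$ monomials with coefficients at most $R$ and degrees between $|E|-3$ and $|E|$. By \eqref{eq:cycles} and $|F|\le L$, the four-cycles meeting $F$ have total weight at most $R/W$.

If $e'\in F$, the second identity produces degrees in the same range and coefficients at most $RW$. In this case $q$ contains both endpoints of an edge of $F$, and such four-cycles have total weight at most $R/W^2$.

Since $\eta^4\ge1/W$ and $R=W^{o(1)}$, we conclude that
\[
\|\cT y^E\|_\eta\le R\eta^{|E|+1}+(R/W)\,\eta^{|E|-3}\le\eta^{|E|+1/2}.
\]
This proves the lemma.\qed

\subsection{Evaluating the Expansion (Proof of Lemma~\ref{lm:compute})}\label{app:compute}

Let $\xi_e\in\{0,1\}^{2n}$ indicate the two endpoints of $e$, and let $\xi_0$ indicate row $1$. Put
\[
M=\sum_{e\in\cE}B_e\,\xi_e\xi_e^\top+\xi_0\xi_0^\top .
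\]
The short edges connect all vertices and have weight at least $1/(RW)$, so $e^{-R}I\preceq M\preceq3I$.

We have $g(e,f)=\xi_f^\top M^{-1}\xi_e$. To see this, let $Mx=\xi_e$, and pair both sides with the vector that is $1$ on rows and $-1$ on columns. This gives $\xi_0^\top x=0$. Hence $\sum_fB_f(\xi_f^\top x)\,\xi_f=\xi_e$, which is the defining property of $g_e$.

Call the following $n\times n$ matrices \emph{basic}:
\begin{itemize}
\item the identity matrix;
\item for $|r|\le H+1$, the indicator of $a(j)=a(i)+r$, and this indicator divided by $|Q_{a(j)}|$;
\item the matrices equal to $1$, $B_{ij}$, $1/B_{ij}$ or $|i-j|^\alpha$ on $\cE$, and to zero elsewhere;
\item the four blocks of $M^{-1}$.
\end{itemize}

\paragraph{Step 1: Basic matrices have small width.}
We show that each basic matrix can be approximated, to any prescribed entrywise error $\exp(-L^{O(1)})$, by a sum of width $R$ whose vectors have entries at most $e^R$ in absolute value. The sum is computed in time $nR$. This is clear for the indicators. Widths add under sums, multiply under entrywise products, and are unchanged by diagonal scaling.

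For $e^{\pm\beta|i-j|^\alpha}$ and $|i-j|^\alpha$, use the maximal admissible squares of Appendix~\ref{app:factor} with $K=1$, keeping all that meet $\cE$. On each square with $h>1$, the function is analytic and bounded by $e^R$ for $|\xi|\le4$. So $R$ Taylor terms suffice. The diagonal and the squares with $h=1$ need one term per entry. We then multiply entrywise by the indicator of $\cE$.

To compute $s$, minimize \eqref{eq:potential} on the box $|z_i+\frac12\log W|\le\log R$, which contains the minimizer. The Hessian has quadratic form $\frac12\sum_{i,j}\bar A_{ij}e^{z_i+z_j}(x_i+x_j)^2$. For each cell $Q$,
\begin{equation}\label{eq:signless}
\sum_{i,j\in Q}(x_i+x_j)^2\ge2|Q|\sum_{i\in Q}x_i^2 .
\end{equation}
Hence the Hessian has spectrum in $[1/R,R]$ on the box. Projected gradient descent reaches the required accuracy in $R$ iterations, each taking time $nR$. This gives $B$, its entrywise reciprocal on $\cE$, and $M$.

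To invert $M$, order the vertices as row $1$, column $1$, row $2$, and so on, and bisect recursively. The principal submatrix on an interval $J$ has the form $M_J=M_0+UV^\top$, up to the prescribed error. Here $M_0$ is the direct sum of the submatrices on the two halves. The matrices $U,V$ have $R$ columns, which come from the terms whose intervals contain the midpoint. Woodbury's identity gives
\[
M_J^{-1}=M_0^{-1}-M_0^{-1}U\,(I+V^\top M_0^{-1}U)^{-1}\,V^\top M_0^{-1}.
\]
Each interval $J$ thus adds $R$ terms supported on $J$, at cost $|J|R$. In total the width is $R$ and the time is $nR$. All matrices involved have norm at most $e^R$, including $(I+V^\top M_0^{-1}U)^{-1}=I-V^\top M_J^{-1}U$. Errors therefore grow by a factor of at most $e^R$ on each of the $O(\log n)$ levels, and $R$ bits of precision suffice.

\paragraph{Step 2: Expressing $\cD$ by diagrams.}
A \emph{diagram of size $k$} is a sum, over at most $k$ variables ranging over $[n]$, of a product of at most $k$ entries of basic matrices indexed by these variables.

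Carry out the construction of Appendix~\ref{app:expand} symbolically, with variables for the endpoints of edges. One application of $\cT$ introduces $O(1)$ new variables, the vertices of $f$ and $q$. Split it into $R$ cases according to the cell offset of $f$, the average chosen in Step~1 of that construction, the coincidences between vertices of $q$ and of $F$, and the output monomial.

In each case, the coefficient is a sum of $O(1)$ products of $O(1)$ basic entries and powers of $W$, multiplied by $O(1)$ indicators of the form $\one\{x\notin\{x_1,\dots,x_p\}\}$. The variables $x_1,\dots,x_p$ take distinct values wherever the earlier coefficients are nonzero, because $F$ is a matching. So each such indicator can be replaced by $1-\sum_r\one\{x=x_r\}$, with $p\le L$.

It follows that $\cD$ is an explicit linear combination of $R^d$ diagrams of size $O(d)$. Its coefficients are at most $e^R$ in absolute value. Neither the list of diagrams nor the coefficients depend on $\beta$.

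\paragraph{Step 3: Evaluating a diagram.}
Expand each factor into its rank-one terms, and scan $t=1,\dots,n$. The state records which variables have already received a value. For each factor with exactly one assigned index, it also records the selected term, whose interval must contain $t$.

A transition assigns the value $t$ to a subset of the unassigned variables. It selects a term for every factor reached for the first time, and multiplies by the corresponding vector entries at $t$. Paths that end with all variables assigned enumerate the expanded sum exactly. There are $R^{O(d)}$ states and transitions at each position. The sum of the absolute values of all partial products is at most $e^R$, so $R$ bits suffice. The total time is $nL^{O(d)}$, which proves part~(1).

\paragraph{Step 4: Analytic continuation.}
Let $B$ and $M$ now refer to the base point $\beta_0$. We first bound $(I+B)^{-1}$ on $\ell^\infty$. By \eqref{eq:signless}, $I+B$ has spectrum in $[1/R,2]$. So each row of $B(I+B)^{-1}$ has Euclidean norm at most $R/\sqrt W$. Truncating $(I+B)^{-1}=\frac12\sum_m((I-B)/2)^m$ after $R$ terms shows that, outside $RW$ coordinates, the row has Euclidean norm at most $1/n$. Its $\ell^1$ norm is therefore at most $R$. Since $(I+B)^{-1}=I-B(I+B)^{-1}$, we get $\|(I+B)^{-1}\|_{\infty\to\infty}\le R_1$ for some $R_1=L^{O(1)}$.

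For complex $\beta$, put $\zeta_{ij}=-(\beta-\beta_0)|i-j|^\alpha$ on $\cE$. The matrix $B_{ij}(\beta)=B_{ij}e^{z_i+z_j+\zeta_{ij}}$ has unit row sums exactly when
\[
z=-(I+B)^{-1}\Xi(z),\qquad\Xi(z)_i=\sum_jB_{ij}\big(e^{z_i+z_j+\zeta_{ij}}-1-z_i-z_j\big).
\]
Suppose $\|z\|_\infty\le r\le1$ and $\|\zeta\|_\infty\le r^2$. Then $\|\Xi(z)\|_\infty=O(r^2)$, and $\Xi$ has Lipschitz constant $O(r)$. Take $r=1/(CR_1)$ with a large constant $C$. The right side of the equation is then a contraction of the ball $\|z\|_\infty\le r$. The condition on $\zeta$ holds for $|\beta-\beta_0|\le2\rho$, with a suitable $\rho=\beta_0/R$.

The fixed point is a uniform limit of analytic functions of $\beta$, so it is analytic. It is real for real $\beta$, and there it gives the scaling of Lemma~\ref{lm:scaling} by uniqueness. Moreover $|B_e(\beta)/B_e-1|\le1/2$, so
\[
\operatorname{Re}\,x^*M(\beta)x\ge\tfrac12\,x^*Mx\ge e^{-R}\|x\|_2^2\qquad\text{for all }x\in\mathbb C^{2n}.
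\]
Thus every basic matrix is analytic on the disc, with entries bounded by $e^R$. By Step~2, the same holds for $\cD$. This proves part~(2).\qed

\end{document}
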